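# How much nonlinearity replaces an instrument? Minimax estimation and robust inference for marginal treatment effects identified by functional forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without an instrumental variable, the marginal treatment effect (MTE) can be identified from linear outcome equations and a nonlinear propensity score. We determine how much nonlinearity this strategy needs. Let $\rho$ measure the nonlinearity of the propensity score, which has $s$ derivatives in $k$ continuous covariates, and let $\varepsilon$ measure the misspecification of the outcome equations. We obtain the exact minimax rate for the MTE as a function of $\rho$, $\varepsilon$, and the sample size $n$. Consistent estimation is possible if and only if $\rho$ is of larger order than $n^{-2s/(4s+k)}+\varepsilon$. The identifying nonlinearity can therefore be much smaller than the error in estimating the propensity score. Under correct specification, we construct one confidence interval that is valid whether or not the MTE is identified and has the optimal order of length at every $\rho$. Above a second vanishing threshold, a valid instrument would not improve the rate.

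## 1 Introduction

The marginal treatment effect (MTE) of Heckman and Vytlacil (2005) describes how the return to a treatment varies with unobserved resistance to taking it. It is usually identified by an instrumental variable (IV). Pan, Wang, Zhang, and Zhou (2024), henceforth PWZZ, showed that no IV is needed if the potential outcome regressions are linear and separable and the propensity score is suitably nonlinear.

Identification of this kind goes back to Heckman (1979), and it has long been criticized because the nonlinearity may be slight and the linearity only approximate (Leung and Yu, 1996; Puhani, 2000). An identification theorem cannot answer this criticism, since it treats every nonzero amount of nonlinearity alike. A nonparametric first step adds to the difficulty, because an estimated propensity score is nonlinear even when the true one is not. In the simulations of PWZZ with a linear treatment index, nominal 95% intervals based on the semiparametric slope estimator cover about 35% of the time.

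We give a quantitative answer. Let $\rho$ be the smallest standard deviation that a unit linear combination of the covariates retains given the propensity score. Let $\varepsilon$ bound the departure of the outcome equations from linearity and separability. Suppose that the propensity score has $s$ derivatives in $k$ continuous covariates and the MTE curve has $r$ derivatives. Under the conditions stated below, the minimax rate for the MTE at a point is

$$
\mathcal R_n(\rho,\varepsilon)=\min\left\{1,\ \left(n^{-1/2}+\varepsilon\right)^{\frac{2r}{2r+3}}+\frac{n^{-1/2}+\varepsilon}{\rho}+\frac{1}{n\rho^{2+k/(2s)}}\right\}.\tag{1}
$$

The upper and lower bounds agree without logarithmic factors.

The results contribute in three ways. First, they locate the boundary of the method: the MTE can be estimated consistently exactly when $\rho$ dominates both $\varepsilon$ and $n^{-2s/(4s+k)}$. Second, they remove the need to assume or pretest nonlinearity. When $\varepsilon=0$, our confidence interval covers the MTE with or without identification, and its length attains (1) without knowledge of $\rho$. Third, when $\rho$ is fixed and the MTE curve is smooth enough, they give root-$n$ slope estimates for every $s>k/4$. We show that $k/4$ cannot be lowered.

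Existing large-sample theory for this model holds the nonlinearity fixed. Ahn and Powell (1993) noted that nonlinear terms in a selection equation can act as excluded variables, and Escanciano, Jacho-Chávez, and Lewbel (2016) proved a general identification result. PWZZ derived the distribution of an MTE estimator, taking root-$n$ slopes as an assumption and requiring $s>2k$ at their suggested bandwidth rates. Pan and Zhang (2024) gave a locally robust slope estimator. Kim and Lee (2025) obtained efficient slopes with a first-step error of order $o_p(n^{-1/4})$, which corresponds to $s>k/2$. Kim (2026) examined shrinking nonlinearity by simulation. For an exactly linear index, Honoré and Hu (2020) characterized the identified set under full independence.

The literature on weak identification treats neighboring models. Han and McCloskey (2019) and Song (2026) studied parametric selection models near points of singularity. Ren (2025) developed robust MTE inference with a valid but weak IV. Han, Lane, and Sokullu (2026) derived minimax rates for weak nonparametric IV regression. Guo, Zheng, and Bühlmann (2022) used first-stage curvature to estimate a homogeneous effect, provided that a measure of its strength is large enough. These results do not cover our problem, in which selection bias is an unknown function of another unknown function.

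Several of our tools are borrowed. We use split-sample instruments (Angrist and Krueger, 1995), test inversion (Anderson and Rubin, 1949), and a doubly cross-fitted second-order correction (Birgé and Massart, 1995; Newey and Robins, 2018). We bound misspecification in the spirit of Armstrong and Kolesár (2021). The last term of (1) is a counterpart of the many-weak-instrument rate in linear models (Chao and Swanson, 2005; Mikusheva and Sun, 2022). The main new step is to construct boundedly many instruments that remove the unknown selection correction and retain the optimal strength, even when first-step noise exceeds the nonlinearity.

Section 2 sets out the model. Section 3 defines the strength of identification and states the minimax theorem. Section 4 constructs the confidence interval, and Section 5 gives concluding remarks. The appendices prove (A) the lower bounds and (B) the upper bounds.

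## 2 Model

We observe $n$ independent copies of $(Y,D,X)$, where $D$ is binary and $Y=DY_1+(1-D)Y_0$. Let $\pi(x)=E[D|X=x]$ and $P=\pi(X)$. We adopt the reduced-form treatment equation of PWZZ,

$$D=1\{P\ge V\},\qquad V\mid X\sim \text{Uniform}(0,1).$$

The parameter of interest is $\Delta=E[Y_1-Y_0|X=\bar x,V=\bar v]$, at a fixed point where the two conditional means are continuous.

The covariates $X=(X^C,X^D)$ take values in $\mathcal X=[0,1]^k\times\mathcal D\subset[0,1]^m$, with $k\ge1$. The set $\mathcal D$ is finite and lies in no affine hyperplane; it is absent if $m=k$. Let $\lambda$ be the uniform distribution on $\mathcal X$.

Fix nondegenerate closed intervals $I_0\subset I_1\subset I\subset(0,1)$, each in the interior of the next, with $\bar v\in I_0$. The Hölder norm $\|\cdot\|_{C^s}$ bounds all derivatives of order less than $s$ and the Hölder constants of the highest ones. For example, $\|\phi\|_{C^3}<\infty$ means that the second derivative $\phi^{(2)}$ is Lipschitz. Throughout, $L\ge1$ is a fixed constant.

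**Assumption L($\varepsilon$)** (Approximate Linearity). *For $d=0,1$,*
$$E[Y_d|X,V]=X'\beta_d+\mu_d(V)+\omega_d(X,V),$$
*where $E[\omega_d(X,V)^2]\le\varepsilon^2$ and $|\omega_d(\bar x,\bar v)|\le\varepsilon$.*

With $\varepsilon=0$, this combines the linearity and conditional mean independence assumptions of PWZZ. No covariate is excluded from either outcome. Define $q_1(p)=\int_0^p\mu_1(v)dv$ and $q_0(p)=\int_p^1\mu_0(v)dv$.

**Assumption SM** (Smoothness). *For $d=0,1$:*

*(i) the density of $X$ with respect to $\lambda$ lies in $[1/L,L]$, $E[Y_d^2|X]\le L$, and $|\beta_d|\le L$;*

*(ii) $\|\pi(\cdot,x^D)\|_{C^s}\le L$ for every $x^D$, where $s>k/4$;*

*(iii) $\|q_d\|_{C^{r+1}}\le L$ on $I$ and $\mu_d$ is continuous there, where $r\ge2$ if $s>k/2$ and $r\ge7$ otherwise.*

The density of $X$ need not be smooth or known. Part (iii) concerns only $I$, so it accommodates the normal and polynomial specifications of the MTE for every $r$.

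Replacing $(D,V,P)$ by $(1-D,1-V,1-P)$ exchanges the treatment states. We therefore treat $d=1$ and drop the subscript. The observed regression is

$$
E[DY|X]=\pi(X)X'\beta+q(\pi(X))+\omega(X),\qquad E[\omega(X)^2]\le\varepsilon^2,\tag{2}
$$

and this state contributes $\bar x'\beta+q^{(1)}(\bar v)$ to $\Delta$, up to an error of at most $\varepsilon$.

## 3 Identification

If $u'X$ is a function of $P$, a change of $\beta$ in direction $u$ can be absorbed into $q$ in (2). We measure the distance from this situation by

$$\nu(u)=\Big(E\big[1\{P\in I_0\}\operatorname{Var}(u'X\mid P)\big]\Big)^{1/2}.$$

The quadratic form $\nu(u)^2$ is a trimmed version of the one in Robinson's (1988) rank condition. It is singular when $\pi$ is a strictly monotone function of a linear index.

**Assumption NL($\rho$)** (Strength of Nonlinearity). *(i) On $I$, the variable $P$ has a density in $[1/L,L]$. For every unit vector $u$, (ii) $\nu(u)\ge\rho$, and (iii) there is a function $\xi_u$ on $I$ with $\|\xi_u\|_{C^{r+1}}\le L$ and*
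$$E\big[1\{P\in I\}(u'X-\xi_u(P))^2\big]\le L^2\nu(u)^2 .$$

Part (iii) says that if $u'X$ is close to a function of $P$, then it is comparably close to a smooth one. It takes the place of the customary smoothness of $E[X|P]$. For a fixed model satisfying (i) and (ii), it holds automatically with $\xi_u=0$ once $L\ge\sqrt m/\rho$.

**Example 1.** Let $X\in[0,1]\times\{0,1\}$ and $\pi(x)=\Phi(\gamma_0+\gamma_1x_1+\gamma_2x_2+\gamma_3x_1x_2)$. Let $\gamma_3$ be small and the other coefficients fixed, and suppose that the score ranges over $I$ in both groups. Given $P=p$, the variable $u'X$ takes two values, each with probability bounded away from zero. They differ by
$$u_2+c\,u_1-\frac{u_1\gamma_3\,\Phi^{-1}(p)}{\gamma_1(\gamma_1+\gamma_3)},$$
where $c$ is bounded and free of $p$. Hence $\nu(u)\asymp|u_2+cu_1|+|\gamma_3u_1|$. Part (iii) holds with $\xi_u(p)$ equal to the value in the group $x_2=0$. Thus NL($\rho$) holds with $\rho\asymp|\gamma_3|$.

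Let $\mathcal M(\rho,\varepsilon)$ be the class of models satisfying L($\varepsilon$), SM, and NL($\rho$). Both $\rho>0$ and $\varepsilon\in[0,1]$ may depend on $n$. Write

$$
\delta_n=n^{-\frac{s}{2s+k}},\qquad \rho_n=n^{-\frac{2s}{4s+k}},\qquad R_n(\rho)=\frac1{\rho\sqrt n}+\frac1{n\rho^{2+k/(2s)}} .
$$

Here $\delta_n$ is the minimax rate for estimating $\pi$. The smaller $\rho_n$ is the rate for detecting a signal of smoothness $s$ (Ingster and Suslina, 2003).

**Theorem 1.** *(i) For every sequence $(\rho,\varepsilon)$ there is an estimator with $\hat\Delta-\Delta=O_p(\mathcal R_n(\rho,\varepsilon))$ uniformly over $\mathcal M(\rho,\varepsilon)$.*

*(ii) Suppose that $m\ge2$, $s\ge1$, and $L$ is large enough. There are $c,\rho_0>0$ such that, for all large $n$, all $\rho\le\rho_0$, and all $\varepsilon$,*
$$\inf_{\hat\Delta}\ \sup_{\mathcal M(\rho,\varepsilon)}\Pr\big\{|\hat\Delta-\Delta|\ge c\,\mathcal R_n(\rho,\varepsilon)\big\}\ge\tfrac13 .$$
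*For $\varepsilon=0$, the same bound holds for estimators of $\beta$ with $\min\{1,R_n(\rho)\}$ in place of $\mathcal R_n$.*

Under the conditions of (ii), uniformly consistent estimation is therefore possible if and only if $\rho/(\rho_n+\varepsilon)\to\infty$. When $\varepsilon=0$, there are four regimes.

| Nonlinearity | Rate for the MTE | Interpretation |
|---|---|---|
| $\rho\ge n^{-3/(4r+6)}$ | $n^{-r/(2r+3)}$ | As good as a valid IV and a known $\pi$ |
| $\delta_n\le\rho\le n^{-3/(4r+6)}$ | $1/(\rho\sqrt n)$ | Knowing $\pi$ would not help |
| $\rho_n\le\rho\le\delta_n$ | $(\rho_n/\rho)^{2+k/(2s)}$ | Nonlinearity is below the first-step error |
| $\rho\le\rho_n$ | $1$ | No uniformly consistent estimator |

The first row agrees with the simulation finding of PWZZ that a true exclusion restriction adds little when the nonlinearity is pronounced. For the third row, note that nonlinearity of size $\rho$ can be spread with unknown signs over $K\asymp\rho^{-k/s}$ cells. These act like $K$ instruments of total strength $n\rho^2$, which suggests the error $\sqrt K/(n\rho^2)$. Appendix A proves part (ii). Part (i) uses a variant of the procedure in the next section and is proved in Appendix B.

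## 4 Estimation

The procedure uses $s$, $r$, and $L$, but not $\rho$. Split the sample into six equal folds, and split each of folds 3–6 into three equal parts, discarding any remainder. Let $\mathbb P_j$ be the average over the first part of fold $j$, and let $\|\cdot\|_\lambda$ be the norm of $L^2(\lambda)$. Singular linear systems are solved by the Moore–Penrose inverse.

**Step 1: propensity score.** For $K\in\{1,2^k,2^{2k},\dots\}$, cut $[0,1]^k$ into $K$ equal cubes. A cell is a cube together with a value of $X^D$. A fit at resolution $K$ regresses $D$, cell by cell, on polynomials in $X^C$ of degree $\lceil s\rceil$.

Let $\hat\pi$ be the fit from fold 1 at the largest resolution not exceeding $\delta_n^{-k/s}$. Let $\mathcal K$ be the set of resolutions not exceeding $\rho_n^{-k/s}$, with largest element $K_n$. Let $\tilde\pi_K$, $K\in\mathcal K$, be the fits from fold 2. All instruments below are set to zero outside $\Omega=\{x:\hat\pi(x)\in I_1\}$.

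**Step 2: pseudo-regressors.** Within a fold, let $\bar\pi_1$ and $\bar\pi_2$ be the fits at resolution $K_n$ from its second and third parts. For an observation in its first part, put

$$
T[\phi]=\phi(\hat\pi)+\phi^{(1)}(\hat\pi)(D-\hat\pi)+\tfrac12\phi^{(2)}(\hat\pi)\,Q,\qquad Q=(D-\hat\pi)^2-(D-\bar\pi_1)(D-\bar\pi_2),
$$

with all fits evaluated at $X$. Weighted averages of $T[\phi]$ estimate those of $\phi(P)$ at the root-$n$ rate. Equation (2) thus becomes a linear IV problem in $\theta=(b,\phi)$, with residual

$$\hat U(\theta)=DY-DX'b-T[\phi].$$

**Step 3: candidate instruments.** Let $\mathcal S$ be the splines on $I_1$ of degree $\lceil r\rceil+1$, with simple knots and $J=\lceil n^{1/(2r+2)}\rceil$ equal pieces. For $u\in\mathbb R^m$, let $\check\phi_u$ minimize $\int_\Omega(\hat\pi\,x'u-\phi(\hat\pi))^2d\lambda$ over $\mathcal S$. Define

$$
g_u=\hat\pi\,x'u-\check\phi_u(\hat\pi),\qquad w_u=x'u-\check\phi_u^{(1)}(\hat\pi),\qquad \mathcal A_K=\operatorname{span}\{g_u,\ w_u(\tilde\pi_K-\hat\pi):u\in\mathbb R^m\}.
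$$

This space has dimension at most $2m$. The function $g_u$ is the nonlinearity that appears in the pilot estimate, and it may be mostly noise. Adding $w_u(\tilde\pi_K-\hat\pi)$ replaces the pilot, to first order, by an independent fit that can resolve finer detail.

**Step 4: balancing.** Given a function $a$ of $x$ and a function $\kappa\in L^2(I_1)$, balancing on fold $j$ produces $\hat a=a-\psi(\hat\pi)$, where $\psi\in\mathcal S$ solves

$$
\mathbb P_j\{\hat a\,T[\phi]\}=\int\kappa\phi\qquad\text{for all }\phi\in\mathcal S.\tag{3}
$$

We take $\kappa=0$ unless stated otherwise. This choice removes the selection correction from the moment condition.

**Step 5: choice of resolution.** Balancing on fold 3, estimate the strength of $\mathcal A_K$ in direction $u$ by

$$\hat\sigma_K(u)=\max\{\mathbb P_4(\hat a\,DX'u):a\in\mathcal A_K,\ \|a\|_\lambda\le1\}.$$

With $\ell_K=1+\log(K_n/K)$, let $\hat K$ maximize $\sqrt n\min_{|u|=1}\hat\sigma_K(u)-\ell_K^2$ over $\mathcal K$.

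**Step 6: test inversion.** Balance a $\lambda$-orthonormal basis of $\mathcal A_{\hat K}$ on fold 5, obtaining $\hat a_1,\hat a_2,\dots$. Obtain $\hat a_0$ on the same fold from $a=0$ and

$$\kappa(p)=h^{-2}\bar\kappa((p-\bar v)/h),\qquad h=n^{-1/(2r+3)}.$$

Here $\bar\kappa$ is bounded, is supported on $[-1,1]$, and has $\int y^i\bar\kappa(y)dy=1\{i=1\}$ for integers $0\le i\le r+1$. On $\Theta=\{(b,\phi):|b|\le L,\ \|\phi\|_{C^{r+1}}\le L\}$, define

$$
S(\theta)=\max_j\frac{\sqrt n\,|\mathbb P_6\{\hat a_j\hat U(\theta)\}|}{\|\hat a_j\|_\lambda},\qquad \mathcal C=\Big\{\theta\in\Theta:S(\theta)\le\max\big(c_\alpha,\min_\Theta S\big)\Big\},
$$

with $0/0=0$. The set $\mathcal C$ is nonempty and convex, so its image under $\theta\mapsto\bar x'b+\phi^{(1)}(\bar v)$ is an interval. Let $\mathrm{CI}$ consist of all differences between a point of this interval and a point of its counterpart for the untreated state.

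**Theorem 2.** *For each $\alpha\in(0,1)$ there is a critical value $c_\alpha$, depending only on $\alpha$ and the fixed constants of Section 2, with the following properties.*

*(i) Over all models satisfying L(0) and SM, with no nonlinearity assumption,*
$$\liminf_{n\to\infty}\ \inf\ \Pr\{\Delta\in\mathrm{CI}\}\ge1-\alpha .$$

*(ii) Uniformly over $\rho>0$ and over $\mathcal M(\rho,0)$,*
$$\sup_{y\in\mathrm{CI}}|y-\Delta|=O_p(\mathcal R_n(\rho,0)),\qquad \sup_{(b,\phi)\in\mathcal C}|b-\beta|=O_p(\min\{1,R_n(\rho)\}).$$

For $\alpha<1/3$, apply Theorem 1(ii) to the midpoint of any competing interval. No interval has length of smaller order, even one that uses $\rho$ and is required to cover only on $\mathcal M(\rho,0)$. Protection against identification failure thus costs at most a constant factor. If $\varepsilon>0$, coverage is preserved by adding $\sqrt{Ln}\,\varepsilon$ to $c_\alpha$ and extending each end of $\mathrm{CI}$ by $2\varepsilon$.

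For fixed $\rho$, Theorem 2 gives root-$n$ slopes. The next result shows that the constant $k/4$ in Assumption SM is sharp for this conclusion.

**Theorem 3.** *Replace $s>k/4$ by $1\le s<k/4$ in Assumption SM. For $L$ large enough and a small enough fixed $\rho>0$, there is $c>0$ such that, for all large $n$,*
$$\inf_{\hat\beta}\ \sup_{\mathcal M(\rho,0)}\Pr\big\{|\hat\beta-\beta|\ge c\,n^{-4s/(4s+k)}\big\}\ge\tfrac13 .$$

## 5 Conclusion

Functional forms can substitute for an instrument exactly when the nonlinearity of the propensity score dominates both its detection limit and the misspecification of the outcome equations. Under correct specification, the researcher need not know whether this condition holds, because one confidence interval is valid in either case and shrinks at the best possible rate.

Our results concern rates. The sample splitting and the critical value are conservative, and we make no claim about finite-sample performance. The smoothness bounds are taken as known, and adaptation to $\rho$ is proved for $\varepsilon=0$. Parameters that require propensity scores near zero or one, such as the average treatment effect, are not covered.

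## References

Ahn, H. and J. L. Powell (1993). Semiparametric estimation of censored selection models with a nonparametric selection mechanism. *Journal of Econometrics* 58, 3–29.

Anderson, T. W. and H. Rubin (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Annals of Mathematical Statistics* 20, 46–63.

Angrist, J. D. and A. B. Krueger (1995). Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics* 13, 225–235.

Armstrong, T. B. and M. Kolesár (2021). Sensitivity analysis using approximate moment condition models. *Quantitative Economics* 12, 77–108.

Birgé, L. and P. Massart (1995). Estimation of integral functionals of a density. *Annals of Statistics* 23, 11–29.

Chao, J. C. and N. R. Swanson (2005). Consistent estimation with a large number of weak instruments. *Econometrica* 73, 1673–1692.

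Escanciano, J. C., D. Jacho-Chávez, and A. Lewbel (2016). Identification and estimation of semiparametric two-step models. *Quantitative Economics* 7, 561–589.

Guo, Z., M. Zheng, and P. Bühlmann (2022). Robustness against weak or invalid instruments: Exploring nonlinear treatment models with machine learning. arXiv:2203.12808.

Han, S., S. Lane, and S. Sokullu (2026). Weak identification in nonparametric instrumental variables models. arXiv:2612.39251.

Han, S. and A. McCloskey (2019). Estimation and inference with a (nearly) singular Jacobian. *Quantitative Economics* 10, 1019–1068.

Heckman, J. J. (1979). Sample selection bias as a specification error. *Econometrica* 47, 153–161.

Heckman, J. J. and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. *Econometrica* 73, 669–738.

Honoré, B. E. and L. Hu (2020). Selection without exclusion. *Econometrica* 88, 1007–1029.

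Ingster, Y. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kim, D. (2026). Identification and estimation of semiparametric multilayered sample selection models. arXiv:2605.25519.

Kim, D. and Y. J. Lee (2025). Point-identifying semiparametric sample selection models with no excluded variable. arXiv:2502.05353, revised July 2026.

Leung, S. F. and S. Yu (1996). On the choice between sample selection and two-part models. *Journal of Econometrics* 72, 197–229.

Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. *Review of Economic Studies* 89, 2663–2686.

Newey, W. K. and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Pan, Z., Z. Wang, J. Zhang, and Y. Zhou (2024). Marginal treatment effects in the absence of instrumental variables. arXiv:2401.17595.

Pan, Z. and Y. Zhang (2024). Locally robust semiparametric estimation of sample selection models without exclusion restrictions. arXiv:2412.01208.

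Puhani, P. (2000). The Heckman correction for sample selection and its critique. *Journal of Economic Surveys* 14, 53–68.

Ren, M. (2025). Extrapolating LATE with weak IVs. arXiv:2512.23854.

Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica* 56, 931–954.

Schumaker, L. L. (2007). *Spline Functions: Basic Theory*, 3rd ed. Cambridge University Press.

Song, Z. (2026). Minimax slope estimation and support recovery under weak Gaussian selection. arXiv:2610.24749.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, L., L. D. Brown, T. T. Cai, and M. Levine (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics* 36, 646–664.

# Appendices

The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $\rho$, $\varepsilon$, or the model within its class.

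## A Proofs of the lower bounds

In every construction, $X\sim\lambda$, $Y_0=0$, and $Y_1\in\{-1,1\}$. A model is then specified by $\pi$ and $E[Y_1|X,V]$.

We use Le Cam's method with Pinsker's inequality (Tsybakov, 2009, Chapter 2). Suppose that a parameter is constant under each of two priors, that its two values differ by $2t$, and that the induced laws of the sample have Kullback–Leibler divergence at most $1/8$. Then every estimator errs by at least $t$, with probability at least $3/8$, under some model in their supports.

### A.1 Proof of Theorem 1(ii)

The classes grow as $\rho$ decreases, and $R_n(\rho_n)\ge1$. We may therefore assume $\rho\ge\rho_n$. It suffices to prove the bound for each term of (1), truncated at one.

*The propensity scores.* Choose $\pi_*(x)=p_0+p_1x_1$ with $p_1>0$, such that its range lies in $(0,1)$ and contains $I$ in its interior, and $\pi_*(\bar x)\notin\{\bar v,2\bar v\}$. Let $X_{-1}$ denote the other covariates. Let $H=\{x_2\le1/2\}$ if $k\ge2$; otherwise let $H$ be the set where $x^D$ takes one fixed value.

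Take a nonzero smooth $\psi$ with compact support in $(0,1)^k$, with $|\psi|\le1$, that integrates to zero in its first argument. For small $\gamma>0$, let $N$ be the largest even integer with $\gamma N^s\le c_1$. Put a rescaled copy $\psi_j$ of $\psi$ in each cell of side $1/N$ in $H$. For signs $\sigma_j=\pm1$, set

$$\pi_\sigma=\pi_*+\gamma\zeta_\sigma,\qquad\zeta_\sigma=\sum_j\sigma_j\psi_j .$$

The $C^s$ norm is bounded. Since $s\ge1$, a small $c_1$ gives $p_1/2\le\partial_1\pi_\sigma\le2p_1$. This proves NL(i).

To verify the rest of NL, write

$$u'X=u_1(P-p_0)/p_1+G,\qquad G=u_{-1}'X_{-1}-u_1\gamma\zeta_\sigma/p_1 .$$

Let $g(p)=E[G|P=p]$ and $\bar G=E[G|X\notin H]$, so that $\nu(u)^2=E[1\{P\in I_0\}(G-g(P))^2]$. Given $X\notin H$, the variables $G$ and $P$ are independent. Hence $\int_{I_0}(g-\bar G)^2\le C\nu(u)^2$. The bounded density of $P$ then gives

$$E[1\{P\in I_0\}(G-\bar G)^2]\le C\nu(u)^2 .$$

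For small $\gamma$, the event $\{P\in I_0\}$ contains $\{X_1\in I'\}$, where $I'$ is a union of grid intervals of total length at least $c$. On that event, $\zeta_\sigma$ is orthogonal to every function of $X_{-1}$. Since $\operatorname{Var}(X_{-1})$ is nonsingular,

$$\nu(u)^2\ge c(\gamma^2u_1^2+|u_{-1}|^2)\ge c\,E[G^2].$$

Thus NL(ii) holds when $\gamma$ is a suitable constant multiple of $\rho$. Part (iii) holds with $\xi_u(p)=u_1(p-p_0)/p_1$ and $L$ large. Choose $\rho_0$ so small that these statements hold and $\pi_\sigma(\bar x)$ stays away from $\bar v$ and $2\bar v$.

*The terms in $R_n(\rho)$.* For $0\le t\le1/2$, let $E[Y_1|X,V]=t\{\pi_*(X)-2V\}$. This satisfies L(0). Both $\Delta$ and $\beta$ are nonzero multiples of $t$ that do not depend on $\sigma$, while

$$E[Y|X,D=1]=-t\gamma\zeta_\sigma(X).$$

Let $\mathbb Q_t$ be the law of the sample when the signs are independent and uniform. The law of all the $(X_i,D_i)$ does not depend on $t$. Given these variables, the outcomes are independent across cells, and under $\mathbb Q_0$ the treated outcomes are independent fair signs.

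Let $n_j$ be the number of observations in cell $j$, and let $\bar\sigma_j$ be the posterior mean of $\sigma_j$ given the $(X_i,D_i)$. Put $Z_j=t^2\gamma^2\sum_iD_i\psi_j(X_i)^2\le t^2\gamma^2n_j$. With $\sigma_j,\tilde\sigma_j$ independent posterior draws, the inequality $\mathrm{KL}\le\log(1+\chi^2)$ bounds the conditional divergence in the cell by

$$
\log E\prod_{i:D_i=1}\{1+\sigma_j\tilde\sigma_jt^2\gamma^2\psi_j(X_i)^2\}\le\log(\cosh Z_j+\bar\sigma_j^2\sinh Z_j)\le\min\{Z_j,\ Z_j^2/2+\bar\sigma_j^2Z_j\}.
$$

Let $f_\pm$ be the probability functions of the treatments in the cell, given the covariates and $\sigma_j=\pm1$. Subadditivity of the squared Hellinger distance gives

$$
E[\bar\sigma_j^2\mid\text{covariates}]=\frac12\sum\frac{(f_+-f_-)^2}{f_++f_-}\le\sum(\sqrt{f_+}-\sqrt{f_-})^2\le Cn_j\gamma^2 .
$$

Since $N^k\le C\rho_n^{-k/s}\le n$ for large $n$, we have $\sum_jEn_j^2\le Cn^2N^{-k}$. Consequently,

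$$\mathrm{KL}(\mathbb Q_t,\mathbb Q_0)\le Ct^2\min\{n\gamma^2,\ n^2\gamma^4N^{-k}\}\le Ct^2/R_n(\rho)^2 .$$

Taking $t=c\min\{1,R_n(\rho)\}$ proves this part for $\Delta$ and $\beta$. The bound $nt^2\gamma^2$ also holds for each fixed $\sigma$, so the term $1/(\rho\sqrt n)$ remains when $\pi$ is known.

*The term $\varepsilon/\rho$.* Fix $\sigma$ and let $E[Y_1|X,V]=t\{\pi_\sigma(X)-2V\}$ with $t=\min\{1/2,\varepsilon/\gamma\}$. This satisfies L($\varepsilon$) with $\omega_1=t\gamma\zeta_\sigma$. The observed law is the same as for $t=0$, but $|\Delta|\ge ct$.

*The first term.* Fix $\sigma$. For $h\le1$, let $q(p)=c\,h^{r+1}\chi((p-\bar v)/h)$, where $\chi$ is smooth, $\chi^{(1)}(0)\ne0$, and its support is so short that $q$ vanishes outside $I$ and at $\pi_\sigma(\bar x)$. We compare two models with the model $E[Y_1|X,V]=0$.

The model $E[Y_1|X,V]=q^{(1)}(V)$ has $|\Delta|\asymp h^r$ and divergence at most $Cc^2nh^{2r+3}$. Taking $h=n^{-1/(2r+3)}$ gives the bound $n^{-r/(2r+3)}$. Here $\pi$ is known and $\beta=0$, so this bound also holds with valid IVs.

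For $\varepsilon>0$, take $h=\varepsilon^{2/(2r+3)}$ and $E[Y_1|X,V]=q^{(1)}(V)-q(P)/P$. This model satisfies L($\varepsilon$) for small $c$, has $|\Delta|\asymp h^r$, and has divergence zero. It gives the bound $\varepsilon^{2r/(2r+3)}$. ∎

### A.2 Proof of Theorem 3

We let rough variation in $\pi$ imitate a slope, much as a rough mean imitates a variance in Wang et al. (2008). Let $\pi^\dagger$ be one of the smooth functions $\pi_\sigma$ above, held fixed; its construction did not use $s>k/4$. Take a smooth, compactly supported $\chi$ with $\sum_{j\in\mathbb Z^k}\chi(\cdot-j)^2=1$. With $N=\lceil n^{2/(4s+k)}\rceil$ and $\gamma=c_2N^{-s}$, compare

$$
\begin{aligned}
&\text{null:}&&\pi=\pi^\dagger,&&E[Y_1|X,V]=V/2+\gamma^2(1+X_1)/4,\\
&\text{alternatives:}&&\pi=\pi^\dagger+\gamma\sqrt{\pi^\dagger(1+x_1)}\sum_j\sigma_j\chi(Nx^C-j),&&E[Y_1|X,V]=V/2 .
\end{aligned}
$$

For small $c_2$, all these scores have bounded $C^s$ norm and $\partial_1\pi\asymp1$. Let $x_1(p,x_{-1})$ be the inverse of $\pi$ in its first argument. Then $\nu(u)$ is comparable to the distance of $u_1x_1(p,x_{-1})+u_{-1}'x_{-1}$ from the functions of $p$, under the uniform measure on $p\in I_0$ and $x_{-1}$. The perturbation changes this distance by $O(\gamma)$. All the models therefore lie in $\mathcal M(\rho,0)$ for small fixed $\rho$, large $L$, and large $n$.

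The law of $(D,Y)$ given $X$ is affine in $\pi$ and $E[DY|X]$. Under the alternatives, $E[DY|X]=\pi^2/4$, and both quantities average over uniform signs to their null values. Hence the one-observation likelihood ratio $\Lambda_\sigma$ satisfies $E_\sigma\Lambda_\sigma=1$ and $|\Lambda_\sigma-1|\le C\gamma$. For independent $\sigma,\tilde\sigma$, the chi-square divergence of the mixture from the null obeys

$$1+\chi^2\le E\exp(nZ),\qquad Z=E_{\rm null}[(\Lambda_\sigma-1)(\Lambda_{\tilde\sigma}-1)].$$

The variable $Z$ is a sum over $N^k$ cubes of centered terms bounded by $C\gamma^2N^{-k}$. Each term depends only on nearby signs, so the terms split into boundedly many groups, independent within each group. Hölder's inequality and Hoeffding's lemma give $\mathrm{KL}\le Cn^2\gamma^4N^{-k}\le Cc_2^4$. The slopes differ by $\gamma^2/4$, which proves the theorem. ∎

## B Proofs of the upper bounds

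### B.1 Notation

Uniformity follows by arguing along arbitrary sequences of models. All statements are for large $n$. Put $R=R_n(\rho)$ and

$$\delta=\delta_n\log n,\qquad\tau=\sqrt n\rho_n^2\asymp\sqrt{K_n/n},\qquad\eta^2=(J^3+\tau^2J^5)/n .$$

For some $c>0$, each of the quantities

$$
\tau,\quad\delta/\tau,\quad\sqrt n\,\delta^3,\quad J\delta^2/\rho_n,\quad\sqrt n\,\eta\delta,\quad J\eta^2\tag{B.1}
$$

is $O(n^{-c})$. The first three follow from the definitions and $s>k/4$. For the last three, distinguish two cases.

- If $s>k/2$, then $J\le Cn^{1/6}$, $\tau J\le C$, $\delta_n^2\le n^{-1/2-c}$, and $\delta_n^2/\rho_n\le n^{-1/6-c}$.
- Otherwise, $J\le Cn^{1/16}$, $\delta_n^2\le n^{-1/3}$, and $\delta_n^2/\rho_n\le n^{-1/12}$.

In particular, $J^{3/2}\delta\le\sqrt n\eta\delta=O(n^{-c})$. Also, $n^{-1/2+c}\le\rho_n\le\delta$.

We condition on fold 1 and on the covariates used in all other fits, within the event of Lemma B.1. Thus $e=\pi-\hat\pi$ satisfies $|e|\le\delta$, and $\{\pi\in I_0\}\subset\Omega\subset\{\pi\in I\}$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the law of $X$ restricted to $\Omega$; on $\Omega$, this norm is equivalent to $\|\cdot\|_\lambda$. Let $|\cdot|_2$ be the norm of $L^2(I_1)$. Define

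$$A\phi=\phi(\hat\pi)+\phi^{(1)}(\hat\pi)e+\tfrac12\phi^{(2)}(\hat\pi)e^2,\qquad\mathbb G_j(a,\phi)=\mathbb P_j\{aT[\phi]\}-\langle a,A\phi\rangle .$$

For $\phi$ defined on $I$, Taylor's theorem gives

$$|A\phi-\phi(\pi)|\le C\|\phi\|_{C^3}\delta^3\le C\|\phi\|_{C^3}n^{-1/2}\quad\text{on }\Omega.\tag{B.2}$$

The population version of (3) is $a^\circ=a-\psi^\circ(\hat\pi)$, where $\psi^\circ\in\mathcal S$ and $\langle a^\circ,A\phi\rangle=\int\kappa\phi$ for all $\phi\in\mathcal S$. It exists uniquely by Lemma B.3. Let

$$\sigma_K(u)=\max\{\langle a^\circ,\pi x'u\rangle:a\in\mathcal A_K,\ \|a\|_\lambda\le1\}.$$

Call a unit vector $u$ *strong* if $\nu(u)\ge\delta\log n$ and *weak* if $\nu(u)\le\delta\log^3n$. Every unit vector is at least one of these. By (B.1),

$$\eta\,\nu(u)\le n^{-1/2}\quad\text{and}\quad J^{3/2}\nu(u)\le1\qquad\text{for weak }u.\tag{B.3}$$

We use one elementary fact repeatedly. If a random linear or bilinear map on Euclidean spaces has second moment at most one at all unit vectors, its expected squared operator norm is at most the product of the dimensions. This follows by expanding in orthonormal bases. It makes our second-moment bounds uniform over $\mathcal A_K$, and over $\mathbb R^m$ with any norm of the form $(c_1|u|^2+c_2\nu(u)^2)^{1/2}$.

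### B.2 Proof of Theorem 2

(i) Let $\theta_0=(\beta,q)$. There are at most $2m+1$ instruments, and they do not use fold 6. Lemma B.2(c) gives $E[S(\theta_0)^2]\le C_0$. With $c_\alpha=(2C_0/\alpha)^{1/2}$, each state has $\theta_0\in\mathcal C$ with probability at least $1-\alpha/2-o(1)$. When $\varepsilon>0$, the same argument applies with the enlarged critical value, since $|\langle a,\omega\rangle|\le\sqrt L\,\|a\|_\lambda\varepsilon$.

(ii) If $\rho/\rho_n$ is bounded, then $R\ge c$ and the claims follow from boundedness of $\Theta$. Passing to subsequences, assume $\rho/\rho_n\to\infty$.

For $\theta=(b,\phi)\in\Theta$, write $b-\beta=tu$ with $|u|=1$ and $0\le t\le2L$. Put $\varphi=\phi-q$ and $\bar S=1+S(\theta)+S(\theta_0)$. The definition of $S$ gives

$$\big|t\,\mathbb P_6(\hat a_jDX'u)+\mathbb P_6(\hat a_jT[\varphi])\big|\le\bar S\,\|\hat a_j\|_\lambda/\sqrt n .$$

By Lemma B.4, uniformly in $\theta$,

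$$
\Big|t\langle a_j^\circ,\pi x'u\rangle+\int\kappa_j\varphi\Big|\le O_p(1)\,N_j\{\bar S/\sqrt n+t\eta\nu(u)\},\tag{B.4}
$$

where $(\kappa_j,N_j)=(0,1)$ for $j\ge1$ and $(\kappa_0,N_0)=(\kappa,h^{-3/2})$.

The inequalities for $j\ge1$ imply $t\sigma_{\hat K}(u)\le O_p(1)\{\bar S/\sqrt n+t\eta\nu(u)\}$. Lemma B.5(a) and $\eta\to0$ then give

$$t\,\nu(u)\le O_p(1)\,\bar S/\sqrt n\qquad\text{for strong }u.\tag{B.5}$$

For weak $u$, (B.3) and Lemma B.6 give $t\le O_p(1)\bar SR$. By (B.5) and $\nu(u)\ge\rho$, this holds for strong $u$ too.

Now take $j=0$. The moments of $\bar\kappa$ give $|\int\kappa\varphi-\varphi^{(1)}(\bar v)|\le Ch^r$. With $\phi_u^*$ from Lemma B.3(c), they also give $|\int\kappa\phi_u^*|\le C$. Since $\|a_0^\circ\|\le Ch^{-3/2}$,

$$\langle a_0^\circ,\pi x'u\rangle=\int\kappa\phi_u^*+\langle a_0^\circ,\pi x'u-A\phi_u^*\rangle=O(1+h^{-3/2}\nu(u)).$$

Therefore (B.4) yields

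$$
|\varphi^{(1)}(\bar v)|\le Ch^r+O_p(1)\big\{\bar S(nh^3)^{-1/2}+t+t\,\nu(u)h^{-3/2}\big\}.\tag{B.6}
$$

For strong $u$, (B.5) bounds the last term in braces by the first. For weak $u$, it is at most $t$, by (B.3) and $h\ge1/J$.

On $\mathcal C$, we have $\bar S\le1+c_\alpha+2S(\theta_0)=O_p(1)$. Hence $t=O_p(R)$ and $|\varphi^{(1)}(\bar v)|=O_p(n^{-r/(2r+3)}+R)$, uniformly over $\mathcal C$. Adding the errors of the two states completes the proof. ∎

### B.3 Proof of Theorem 1(i)

The estimator below is bounded, so we may assume $\rho/(\rho_n+\varepsilon)\to\infty$. Put $\epsilon_n=n^{-1/2}+\varepsilon$ and $\bar R=R+\varepsilon/\rho$.

Run Step 6 with $h=\epsilon_n^{2/(2r+3)}$ and with the resolution $K^*$ of Lemma B.5 in place of $\hat K$. We still have $1/J\le h\to0$, so the derivations of (B.5) and (B.6) remain valid. Lemma B.2(c) gives $S(\theta_0)=O_p(\sqrt n\epsilon_n)$.

Let $\mathcal U=\{u:|u|=1,\ \|g_u\|_\lambda\le\delta\log^2n\}$. By Lemma B.5(a), the vectors in $\mathcal U$ are weak and all other unit vectors are strong. Let $\hat g_u^*$ be the function $g_u^*$ of that lemma, balanced on fold 5, and define

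$$S^*(\theta)=\sup_{u\in\mathcal U}\frac{|\mathbb P_6\{\hat g_u^*\hat U(\theta)\}|}{|\mathbb P_6(\hat g_u^*DX'u)|},$$

with $S^*=0$ if $\mathcal U$ is empty. Let $\hat\theta$ minimize $S/(\sqrt n\epsilon_n)+S^*/\bar R$ over $\Theta$, which is compact in $\mathbb R^m\times C^2$. Set $\hat\theta=0$ if the construction is undefined.

The following bounds are uniform over $\mathcal U$. By Lemma B.5(b), $\|g_u^*\|/\sqrt n=O_p(R\nu(u)^2)$. Lemmas B.4(c) and B.5(b), with (B.3) and $R\to0$, show that the denominator exceeds $c\nu(u)^2$ with probability tending to one. By Lemmas B.2(c), B.4(a), and B.5(b), the numerator at $\theta_0$ is at most

$$|\langle g_u^{*\circ},\omega\rangle|+O_p(1)\|g_u^*\|(n^{-1/2}+\eta\varepsilon)=O_p\{\nu(u)\varepsilon+R\nu(u)^2\}.$$

Here we used $\eta\varepsilon\le\eta\nu(u)\le n^{-1/2}$. Thus $S^*(\theta_0)=O_p(\bar R)$. By minimality, $S(\hat\theta)=O_p(\sqrt n\epsilon_n)$ and $S^*(\hat\theta)=O_p(\bar R)$.

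Write $\hat\theta-\theta_0=(tu,\varphi)$. If $u\notin\mathcal U$, then (B.5) gives $t\nu(u)=O_p(\epsilon_n)$, and hence $t=O_p(\bar R)$. If $u\in\mathcal U$, subtract the two numerators and use Lemma B.4(b):

$$t\le S^*(\hat\theta)+S^*(\theta_0)+\frac{|\mathbb P_6(\hat g_u^*T[\varphi])|}{c\,\nu(u)^2}=O_p(\bar R).$$

In this second case, $\nu(u)h^{-3/2}\le1$ by (B.3). In both cases, (B.6) gives $|\varphi^{(1)}(\bar v)|=O_p(h^r+\bar R)$. The remaining error $|\omega_d(\bar x,\bar v)|$ is at most $\varepsilon\le h^r$. The plug-in estimator of $\Delta$ therefore attains (1). ∎

### B.4 Auxiliary lemmas

Lemmas B.1 and B.2 use only L($\varepsilon$) and SM. The others also assume NL($\rho$) and $\rho/\rho_n\to\infty$.

**Lemma B.1.** *With probability tending to one, $\sup|e|\le\delta$ and the following holds for every fit at a resolution $K\in\mathcal K$. Conditionally on its covariates, the fit equals $\pi+B_K+W_K$, where $B_K$ is nonrandom, $|B_K|\le CK^{-s/k}$, and $W_K$ is centered and independent across cells, with*
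$$E\,W_K(x)^2\le CK/n,\qquad E\langle a,W_K\rangle^2\le C\|a\|^2/n\quad\text{for every fixed }a.$$
*Moreover, $\|e\|=O_p(\delta_n)$.*

*Proof.* Each cell has probability of order $1/K$, and $n/K\ge n^c$. By Bernstein's inequality and a union bound, with probability tending to one all cell counts are of order $n/K$ and all normalized Gram matrices of rescaled monomials have eigenvalues in $[c,C]$.

A fitted value is then a sum of the treatments in its cell, with weights of size $O(K/n)$ that reproduce polynomials. Taylor's theorem bounds $B_K$, and the pointwise variance bound follows. By Minkowski's inequality, a cell $F$ contributes at most $C(K/n)\langle|a|,1_F\rangle^2\le C\|a1_F\|^2/n$ to the variance of $\langle a,W_K\rangle$.

For the pilot, bias and standard deviation are both $O(\delta_n)$. Hoeffding's inequality for its polynomial coefficients, with a union bound over cells, gives $\sup|e|\le\delta$. ∎

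**Lemma B.2.** *Let $a$ vanish outside $\Omega$ and not depend on fold $j$. Then:*

*(a) for fixed $\phi$, $E\,\mathbb G_j(a,\phi)^2\le Cn^{-1}\{\|a\phi(\hat\pi)\|^2+\|a\phi^{(1)}(\hat\pi)\|^2+\tau^2\|a\phi^{(2)}(\hat\pi)\|^2\}$;*

*(b) $E\sup_{\|\phi\|_{C^3}\le1}\mathbb G_j(a,\phi)^2\le C\|a\|^2/n$;*

*(c) $E\big(\mathbb P_j\{a\hat U(\theta_0)\}-\langle a,\omega\rangle\big)^2\le C\|a\|^2/n$.*

*Proof.* Write $\mathbb G_j(a,\phi)=\sum_{i=0}^2H_i(a\phi^{(i)}(\hat\pi))/i!$, where

$$H_0(a)=\mathbb P_ja-\langle a,1\rangle,\quad H_1(a)=\mathbb P_j\{a(D-\hat\pi)\}-\langle a,e\rangle,\quad H_2(a)=\mathbb P_j(aQ)-\langle a,e^2\rangle .$$

The first two are centered sample averages, with second moment at most $C\|a\|^2/n$.

For $H_2$, put $e_l=\bar\pi_l-\hat\pi$. Then $Q=(D-\hat\pi)(e_1+e_2)-e_1e_2$, where $e_1,e_2$ are independent and $Ee_l(x)^2\le C\tau^2$. Hence $E[Q^2|X]\le C\tau^2$, and the sampling error of $\mathbb P_j(aQ)$ has second moment at most $C\tau^2\|a\|^2/n$. Moreover,

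$$E[Q|X,\bar\pi_1,\bar\pi_2]=e^2-(\bar\pi_1-\pi)(\bar\pi_2-\pi).$$

Expand $\langle a,(\bar\pi_1-\pi)(\bar\pi_2-\pi)\rangle$ by Lemma B.1.

- The product of the biases contributes at most $C\rho_n^2\|a\|$.
- Each cross term has root mean square at most $C\rho_n\|a\|/\sqrt n$.
- The product of the noises is centered and independent across cells, so its root mean square is at most $C\tau^2K_n^{-1/2}\|a\|$.

All three are $O(\tau\|a\|/\sqrt n)$. Thus $EH_2(a)^2\le C\tau^2\|a\|^2/n$, proving (a).

For (b), write $\phi^{(i)}(\hat\pi)=\phi^{(i)}(\min I_1)+\int_{I_1}\phi^{(i+1)}(p)1\{\hat\pi>p\}dp$. The supremum of $|\mathbb G_j(a,\phi)|$ is at most

$$\sum_{i=0}^2\Big\{|H_i(a)|+\int_{I_1}|H_i(a1\{\hat\pi>p\})|\,dp\Big\},$$

and the preceding bounds apply.

For (c), equation (2) shows that $\mathbb P_j\{aD(Y-X'\beta)\}$ has mean $\langle a,q(\pi)+\omega\rangle$. Its variance is at most $C\|a\|^2/n$. Now use (a) and (B.2). ∎

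**Lemma B.3.** *(a) For $\phi\in\mathcal S$ and $i\le3$, we have $\|\phi(\hat\pi)\|\asymp|\phi|_2$ and*
$$\|\phi^{(i)}\|_\infty\le CJ^{i+1/2}|\phi|_2,\qquad\Big\|\sup_{p\in I_1,\,|p-\hat\pi|\le\delta}|\phi^{(i)}(p)|\Big\|\le CJ^i|\phi|_2 .$$
*Consequently, $\|A\phi\|\le C|\phi|_2$, $\langle\phi(\hat\pi),A\phi\rangle\ge c_0|\phi|_2^2$, and $\|a^\circ\|\le C(\|a\|+|\kappa|_2)$.*

*(b) If $\|\phi\|_{C^{r+1}}\le1$, there is $\phi_J\in\mathcal S$ with $\|\phi_J\|_{C^3}\le C$ and $\|\phi-\phi_J\|_\infty+\|A\phi-A\phi_J\|_\infty\le Cn^{-1/2}$.*

*(c) For each unit $u$, there is $\phi_u^*\in\mathcal S$ with $\|\phi_u^*\|_{C^3}\le C$ and $\|\pi x'u-A\phi_u^*\|\le C\nu(u)$.*

*Proof.* (a) Let $M_l$ be the maximum of $|\phi|$ on the $l$th piece. Equivalence of norms on polynomials gives $|\phi|_2^2\asymp\sum_lM_l^2/J$, and $|\phi^{(i)}|\le CJ^iM_l$ on that piece. By NL(i) and $J\delta\to0$, the probability that $\hat\pi$ falls in a given piece is at most $C/J$. This proves the upper bounds.

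When $P$ lies in the middle half of piece $l$, the value $\hat\pi$ lies in the same piece and $|\phi(\hat\pi)-\phi(P)|\le CJ\delta M_l$. The integral of $\phi(P)^2$ over this event is at least $cM_l^2/J$. Summing proves the lower bound.

It follows that $\|A\phi-\phi(\hat\pi)\|\le CJ\delta|\phi|_2$, which gives the two bounds involving $A\phi$. In particular, the system defining $\psi^\circ$ is nonsingular. Taking $\phi=\psi^\circ$ in it gives $|\psi^\circ|_2\le C(\|a\|+|\kappa|_2)$.

(b) Simultaneous spline approximation (Schumaker, 2007, Section 6.4) provides $\phi_J\in\mathcal S$ with $\|(\phi-\phi_J)^{(i)}\|_\infty\le CJ^{i-r-1}$ on $I_1$ for $i\le3$. Use $J^{-r-1}\le n^{-1/2}$ and $J\delta\to0$.

(c) Apply (b) to $p\mapsto p\,\xi_u(p)$. Then use (B.2), NL(iii), and $n^{-1/2}\le\nu(u)$. ∎

**Lemma B.4.** *Let $(j,j')$ be $(3,4)$ or $(5,6)$. There is an event $\mathcal G$, determined by fold $j$ and of probability tending to one, with the following property. For any $(a,\kappa)$ not depending on these two folds, let $\hat a$ be balanced on fold $j$ and put $N=\|a\|+|\kappa|_2$. Writing $E_{\mathcal G}[\,\cdot\,]=E[1_{\mathcal G}\,\cdot\,]$:*

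*(a) $E_{\mathcal G}\|\hat a-a^\circ\|^2\le C\eta^2N^2$, and hence $E_{\mathcal G}\|\hat a\|^2\le CN^2$;*

*(b) $E_{\mathcal G}\sup_{\|\phi\|_{C^{r+1}}\le1}\big(\mathbb P_{j'}\{\hat aT[\phi]\}-\int\kappa\phi\big)^2\le CN^2/n$;*

*(c) $E_{\mathcal G}\big(\mathbb P_{j'}(\hat aDX'u)-\langle a^\circ,\pi x'u\rangle\big)^2\le CN^2\{|u|^2/n+\eta^2\nu(u)^2\}$ for every $u$.*

*Proof.* Let $\{f_l\}$ be an orthonormal basis of $(\mathcal S,|\cdot|_2)$. Lemma B.3(a) gives

$$\sum_lf_l^{(i)}(p)^2=\sup_{\phi\in\mathcal S,\,|\phi|_2=1}\phi^{(i)}(p)^2\le CJ^{2i+1}.$$

Summing Lemma B.2(a) over the basis yields

$$E\sup_{\phi\in\mathcal S,\,|\phi|_2=1}\mathbb G_j(a,\phi)^2\le C\eta^2\|a\|^2.\tag{B.7}$$

Let $\mathcal G$ be the event that, for all $\psi,\phi\in\mathcal S$,

$$|\mathbb G_j(\psi(\hat\pi),\phi)|\le|\psi|_2\min\Big\{\frac{c_0}2|\phi|_2,\ \frac{\|\phi\|_{C^3}}{\eta\sqrt n}\Big\}.$$

Apply (B.7) and Lemma B.2(b) to each $a=f_l(\hat\pi)$ and sum over $l$. Markov's inequality gives $\Pr(\mathcal G^c)\le CJ\eta^2\to0$.

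On $\mathcal G$, the system (3) is nonsingular by Lemma B.3(a). Write $\hat a=a^\circ+\chi(\hat\pi)$ with $\chi\in\mathcal S$. Subtracting the population equations from (3) gives

$$
\langle\chi(\hat\pi),A\phi\rangle=-\mathbb G_j(a^\circ,\phi)-\mathbb G_j(\chi(\hat\pi),\phi),\qquad\phi\in\mathcal S.\tag{B.8}
$$

Taking $\phi=\chi$ shows that $|\chi|_2\le C\sup_{|\phi|_2=1}|\mathbb G_j(a^\circ,\phi)|$. By (B.7), $E_{\mathcal G}|\chi|_2^2\le C\eta^2N^2$, which proves (a).

Insert this bound into (B.8), and use Lemma B.2(b) and the second bound defining $\mathcal G$. We obtain

$$E_{\mathcal G}\sup_{\phi\in\mathcal S,\,\|\phi\|_{C^3}\le1}\langle\chi(\hat\pi),A\phi\rangle^2\le CN^2/n.\tag{B.9}$$

The difference in (b) equals

$$\mathbb G_{j'}(\hat a,\phi)+\langle\hat a,A\phi-A\phi_J\rangle+\langle\chi(\hat\pi),A\phi_J\rangle+\int\kappa(\phi_J-\phi).$$

Lemma B.2(b), Lemma B.3(b), part (a), and (B.9) bound these terms.

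In (c), the sampling error on fold $j'$ has conditional second moment at most $C\|\hat a\|^2|u|^2/n$. For unit $u$, what remains is

$$\langle\chi(\hat\pi),\pi x'u\rangle=\langle\chi(\hat\pi),A\phi_u^*\rangle+O(|\chi|_2\nu(u)).$$

Apply (B.9) and the bound on $|\chi|_2$, and extend to all $u$ by homogeneity. ∎

**Lemma B.5.** *(a) For every unit $u$, $\|g_u\|\le C\{\nu(u)+\delta\}$. For strong $u$, $\|g_u\|\ge c\nu(u)$ and $\sigma_K(u)\ge c\nu(u)$ for all $K$.*

*(b) There is $K^*\in\mathcal K$, depending only on $\rho$ and the fixed constants, with $K^*\asymp\rho^{-k/s}$ and the following property. Let $g_u^*=g_u+w_u(\tilde\pi_{K^*}-\hat\pi)$. With probability tending to one, $\langle g_u^{*\circ},\pi x'u\rangle\ge c\nu(u)^2$ for all weak $u$. Uniformly over weak $u$,*
$$\|g_u^*\|=O_p(\sqrt nR\,\nu(u)^2),\qquad\langle g_u^{*\circ},\omega\rangle=O_p(\nu(u)\varepsilon).$$

*Proof.* Write $\nu=\nu(u)$. By Lemma B.3(a), there is a unique $\phi_u\in\mathcal S$, linear in $u$, such that

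$$z_u=\pi x'u-A\phi_u$$

is orthogonal to $\psi(\hat\pi)$ for all $\psi\in\mathcal S$. For $\kappa=0$, the two orthogonality relations give

$$\langle a^\circ,\pi x'u\rangle=\langle a^\circ,z_u\rangle=\langle a,z_u\rangle.\tag{B.10}$$

*Size of $z_u$.* Orthogonality to $\psi(\hat\pi)$ with $\psi=\phi_u-\phi_u^*$, together with Lemma B.3, gives $|\phi_u-\phi_u^*|_2\le C\nu$. Hence $\|z_u\|\le C\nu$.

On $\{\pi\in I_0\}$, the norm of $\pi x'u-\phi_u(\pi)$ is at least $(\min I_0)\nu$, by the definition of $\nu$. On the same set, Taylor's theorem and Lemma B.3(a) bound the norm of $A\phi_u-\phi_u(\pi)$ by $C\delta^3(1+J^3\nu)=o(\nu)$. Therefore $\|z_u\|\asymp\nu$.

*Approximation of $z_u$.* The minimizing property of $\check\phi_u$ gives

$$\|g_u\|\le C\|\hat\pi x'u-\phi_u^*(\hat\pi)\|\le C(\nu+\|e\|).$$

It follows that $|\check\phi_u-\phi_u^*|_2\le C(\nu+\delta)$. By Lemma B.3(a),

$$\|w_u\|\le C(1+J\nu),\qquad\|w_u\|_\infty\le C(1+J^{3/2}\nu).\tag{B.11}$$

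With $\psi_u=\check\phi_u-\phi_u$, direct substitution yields

$$
g_u+w_ue=z_u-\psi_u(\hat\pi)-\psi_u^{(1)}(\hat\pi)e+\tfrac12\phi_u^{(2)}(\hat\pi)e^2.\tag{B.12}
$$

The term $\psi_u(\hat\pi)$ may be much larger than $\nu$, but it is exactly orthogonal to $z_u$. The last two terms have norm at most $CJ\delta(\nu+\delta)+C\delta^2(1+J^2\nu)$, which is $o(\nu)$ by (B.1). Thus, uniformly over unit $u$,

$$\langle g_u+w_ue,z_u\rangle\ge c_3\nu^2.\tag{B.13}$$

*Strong directions.* Here $\|w_ue\|\le C\delta(1+J\nu)=o(\nu)$ and $\|g_u\|\le C\nu$. By (B.13), $\langle g_u,z_u\rangle\ge c\nu^2$. Since $g_u\in\mathcal A_K$ for every $K$, part (a) follows from (B.10) and the Cauchy–Schwarz inequality.

*Weak directions.* Here $\|w_u\|_\infty\le C$, by (B.3). Let $K^*$ be the smallest resolution with $(K^*)^{-s/k}\le c_4\rho$. It belongs to $\mathcal K$ because $\rho/\rho_n\to\infty$. We have

$$g_u^*=g_u+w_ue+w_uB_{K^*}+w_uW_{K^*}.$$

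For small $c_4$, the bias satisfies $|\langle w_uB_{K^*},z_u\rangle|\le c_3\nu^2/2$.

For the noise, consider the bilinear form $(u,\tilde u)\mapsto\langle w_uW_{K^*},z_{\tilde u}\rangle$. By Lemma B.1 and (B.11), its root mean square is at most $Cn^{-1/2}\{|u|+J^{3/2}\nu(u)\}\nu(\tilde u)$. On the diagonal it is therefore $O_p(\nu/\sqrt n)=o_p(\nu^2)$, uniformly over weak $u$. With (B.10) and (B.13), this proves the first claim in (b).

Next,

$$\|g_u^*\|\le C(\nu+\|e\|+\|W_{K^*}\|)=O_p(\nu+\delta_n+\sqrt{K^*/n}).$$

The term $\delta_n$ can be dropped: either $\delta_n\le\rho$, or $\sqrt{K^*/n}\ge c\delta_n$. Since $\nu\ge\rho$, we have $(\nu+\sqrt{K^*/n})/\nu^2\le C\sqrt nR$. This proves the second claim.

Finally, $\Pi:a\mapsto a^\circ$ is a bounded linear operator that annihilates $\psi_u(\hat\pi)$. By (B.12), $g_u^{*\circ}$ differs from $\Pi(w_uW_{K^*})$ by a function of norm $O(\nu)$. Lemma B.1 and (B.11) give

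$$\langle\Pi(w_uW_{K^*}),\omega\rangle=\langle W_{K^*},w_u\Pi^*\omega\rangle=O_p(\varepsilon/\sqrt n),$$

uniformly over weak $u$. As $n^{-1/2}\le\nu$, the last claim follows. ∎

**Lemma B.6.** *Uniformly over weak $u$, $1/\sigma_{\hat K}(u)=O_p(\sqrt nR)$.*

*Proof.* The resolutions form a geometric sequence, so $\sum_{K\in\mathcal K}\ell_K^{-2}\le C$. Apply Lemma B.4(c) conditionally on fold 2, and sum the resulting uniform second-moment bounds with weights $\ell_K^{-2}$. This gives a random $M=O_p(1)$ such that

$$|\hat\sigma_K(u)-\sigma_K(u)|\le M\ell_K\{n^{-1/2}+\eta\nu(u)\}\qquad\text{for all }K\in\mathcal K,\ |u|=1.$$

For weak $u$, the right side is at most $2M\ell_K/\sqrt n$. For strong $u$, it is $o_p(\nu(u))$, since $\ell_K\le C\log n$.

Lemma B.5 gives $\sqrt n\,\sigma_{K^*}(u)\ge1/(M_1R)$ for all unit $u$, with $M_1=O_p(1)$. Also, $\ell_{K^*}\le C\log(\rho/\rho_n)$ and $1/R\ge c\rho/\rho_n$, so $\ell_{K^*}^2=o(1/R)$. With probability tending to one, the criterion of Step 5 is therefore at least $1/(2M_1R)$ at $K^*$.

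Put $F=\sqrt n\min_{|u|=1}\hat\sigma_{\hat K}(u)$. By the choice of $\hat K$,

$$F\ge\ell_{\hat K}^2+1/(2M_1R).$$

Hence $F\to\infty$ in probability and $2M\ell_{\hat K}\le2M\sqrt F=o_p(F)$. With probability tending to one, every weak $u$ then satisfies $\sqrt n\,\sigma_{\hat K}(u)\ge F/2\ge1/(4M_1R)$. ∎
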